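# Uniform asymptotics for robust regression and the number of estimating equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a contamination neighbourhood can be if a regression estimator defined by $m$ estimating equations, together with its auxiliary parameters, is to be uniformly consistent and not break down on it. The central model is normal with $p$ covariates, and the contamination is unrestricted. The equations need only be continuous, of polynomial growth and linearly independent, and any rule may be used to choose among their roots. When the covariance matrix of the covariates is known, the largest attainable size is $\sqrt m/p$ up to logarithmic factors, for all $2p+1\le m\le p^2$. When it is unknown, the size is at most $C(\log p)^4(m+p^2)^{1/4}/p$, and an affine equivariant system of $O(p^4)$ equations reaches $c/\log p$. The estimators we construct are also uniformly asymptotically normal. Thus $p+1$ equations suffice for a 50% breakdown point, but uniform asymptotics on neighbourhoods of size $c/\log p$ take $p^2$ or $p^4$ equations, up to logarithmic factors.

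## 1 Introduction

Inference with a robust estimator usually rests on a normal approximation. The distribution of the data is only assumed to lie in a neighbourhood of a model, so this approximation should be accurate over the whole neighbourhood at once. Davies (1993, 1998) argues this point in detail. Hampel (1971), Davies (1998) and Clarke (2000) obtained uniform results for location estimators on neighbourhoods of unspecified size. Fasano *et al.* (2012) studied the continuity and differentiability of regression M-functionals.

Salibian-Barrera and Zamar (2004) calculated such neighbourhoods in the location-scale model. Omelka and Salibián-Barrera (2006) did the same for S-estimators (Rousseeuw and Yohai, 1984) and MM-estimators (Yohai, 1987) of regression. They had to restrict the leverage of the outliers. Even so, the sizes they certify for one or two covariates are at most 0.14, and at most 0.05 when the breakdown point is 50%. It is natural to ask whether a better loss function, leverage weights, an auxiliary scatter matrix or further stages would remove these limitations.

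For monotone equations there are classical obstacles. The breakdown point of generalized M-estimators of regression is at most of order $p^{-1/2}$ (Maronna *et al.*, 1979; Martin *et al.*, 1989), and Maronna (1976) found a bound of order $1/p$ for scatter matrices. He and Simpson (1993) proved related lower bounds for the bias of locally linear estimators under infinitesimal contamination. High-breakdown estimators avoid these obstacles by using equations with many roots, along with a rule for choosing one of them.

In this paper we show that uniform consistency closes this route, and we find how many equations are needed instead. We work at the normal model with unrestricted contamination. We allow any continuous, polynomially bounded and linearly independent system of at most $m$ equations, $m\ge p$, with any choice of root. The whole root, auxiliary parameters included, must be uniformly consistent and must not break down. Let $\varepsilon_1(m,p)$ and $\varepsilon_2(m,p)$ be the largest sizes attainable when the covariance matrix of the covariates is known and unknown, respectively. We prove that

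$$\frac{c\,\sqrt m}{p\,\sqrt{\log(2p^2/m)}}\ \le\ \varepsilon_1(m,p)\ \le\ C(\log p)^3\,\frac{\sqrt m}{p},\qquad 2p+1\le m\le p^2,$$

and

$$\varepsilon_2(m,p)\le C(\log p)^4\,\frac{(m+p^2)^{1/4}}{p},\qquad \varepsilon_2(Cp^4,p)\ge \frac{c}{\log p}.$$

In particular, an affine equivariant system of this kind built from a bounded number of regression vectors, scales and scatter matrices cannot go beyond $C(\log p)^4p^{-1/2}$, whatever its breakdown point. The lower bounds come from explicit estimators that are uniformly asymptotically normal, with no condition on leverage.

The upper bounds have a topological part and an analytic part. The first shows that a uniformly consistent estimator cannot leave a root while the distribution moves continuously among those that share this root. The second finds a direction in which the regression can be moved arbitrarily far, relative to the error scale, while a small contamination keeps all the equations satisfied.

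Several ingredients have precedents. Counting the equations that define a functional is the subject of identification and elicitation complexity (Frongillo and Kash, 2021), where the equations are required to characterize the functional. We assume no uniqueness of roots. Hermite expansions along a hidden direction come from the statistical query lower bounds of Diakonikolas, Kane and Stewart (2017) and Diakonikolas, Kong and Stewart (2019). Those bounds concern expectations known up to a tolerance, whereas our equations must hold exactly. The weights in our estimators are smooth versions of the spectral filter of Diakonikolas *et al.* (2019), in the dual and matrix-exponential forms of Cheng *et al.* (2019) and Dong *et al.* (2019). Filtering the covariates before a convex M-step is due to Pensia *et al.* (2020), who proved error bounds for it.

Section 2 gives the definitions and Section 3 the upper bounds. Sections 4 and 5 construct the estimators. Section 6 discusses what remains open, and the proofs are collected in Section 7.

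## 2 Definitions

We observe i.i.d. copies of $Z=(X,Y)\in\mathbb R^{p+1}$, $p\ge2$. For $\gamma=(\theta,\sigma,\Sigma)$, let $H_\gamma$ be the distribution of $Z$ when

$$Y=\theta^\top X+\sigma u,\qquad X\sim N(0,\Sigma),\quad u\sim N(0,1),\tag{2.1}$$

with $X$ and $u$ independent. Let $\Gamma_2$ be the set of all $\gamma$ with $\sigma>0$ and $\Sigma$ positive definite, and let $\Gamma_1$ be the subset where $\Sigma=I$. Put $\gamma_0=(0,1,I)$ and $H_0=H_{\gamma_0}$. For $0<\varepsilon<1/2$ let

$$\mathcal H_\varepsilon(\gamma)=\{(1-\varepsilon)H_\gamma+\varepsilon H^*:\ H^*\text{ arbitrary}\},\qquad \mathcal H_\varepsilon(G)=\bigcup_{\gamma\in G}\mathcal H_\varepsilon(\gamma).$$

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor.

A *system of $m$ equations* consists of an open set $\Xi\subset\mathbb R^m$ and a function $\psi:\mathbb R^{p+1}\times\Xi\to\mathbb R^m$ such that:

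**A.1** $\psi$ is continuous, and for $\xi$ in any compact subset of $\Xi$, $\|\psi(z,\xi)\|$ is bounded by a polynomial in $\|z\|$;

**A.2** for every $\xi$, the functions $1,\psi_1(\cdot,\xi),\dots,\psi_m(\cdot,\xi)$ are linearly independent.

Let $\Gamma$ be $\Gamma_1$ or $\Gamma_2$. A *root functional* is any map $\xi:\mathcal H_\varepsilon(\Gamma)\to\Xi$ such that

$$\mathsf E_H\,\psi(Z,\xi(H))=0\tag{2.2}$$

whenever $H$ has finite moments of all orders. The regression functional $T(H)\in\mathbb R^p$ is a fixed function of $\xi(H)$, usually its first $p$ coordinates. The other coordinates may be scales, initial estimates, scatter matrices or anything else.

**Definition 1.** *A root functional is $\varepsilon$-uniform on $\Gamma$ if the following two conditions hold.*

**U.1** *(Uniform consistency.) There are statistics $\hat\xi_n$ such that, for every compact $G\subset\Gamma$ and every $\delta>0$,*
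$$\lim_{n\to\infty}\ \sup_{H\in\mathcal H_\varepsilon(G)}P_H\big[\|\hat\xi_n-\xi(H)\|>\delta\big]=0 .$$

**U.2** *(No breakdown.) The set $\xi(\mathcal H_\varepsilon(\gamma_0))$ lies in a compact subset of $\Xi$, and*
$$\sup_{\gamma\in\Gamma}\ \sup_{H\in\mathcal H_\varepsilon(\gamma)}\|\Sigma^{1/2}(T(H)-\theta)\|/\sigma<\infty .$$

For the usual equivariant estimators both conditions need only be checked on $\mathcal H_\varepsilon(\gamma_0)$. Condition U.1 is then weaker than the uniform strong consistency of Omelka and Salibián-Barrera (2006).

We write $\varepsilon_j(m,p)$ for the supremum of those $\varepsilon$ for which some system of at most $m$ equations has an $\varepsilon$-uniform root functional on $\Gamma_j$. The system may depend on $\varepsilon$.

When $\psi$ is differentiable in $\xi$, let $\mathbf C_H=\mathsf E_H\,\partial_\xi\psi(Z,\xi(H))$. Let $\hat V_n$ be the regression block of the sandwich matrix $\mathbf C_H^{-1}\mathsf E_H[\psi\psi^\top]\mathbf C_H^{-\top}$, evaluated at the empirical distribution and at $\hat\xi_n$. We write $Uo_P(1)$ for a term that tends to zero in probability uniformly in $H$.

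**Definition 2.** *An estimator $\hat\xi_n$ with regression part $\hat\theta_n$ is uniformly asymptotically normal on $\mathcal H$ if*
$$\sqrt n\,(\hat\xi_n-\xi(H))=-\mathbf C_H^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i,\xi(H))+Uo_P(1)\tag{2.3}$$
*on $\mathcal H$ and, with $\Phi$ the standard normal distribution function on $\mathbb R^p$,*
$$\lim_{n\to\infty}\ \sup_{H\in\mathcal H}\ \sup_{x\in\mathbb R^p}\Big|P_H\big[\hat V_n^{-1/2}\sqrt n\,(\hat\theta_n-T(H))\le x\big]-\Phi(x)\Big|=0 .\tag{2.4}$$

## 3 Upper bounds for the size of the neighbourhoods

The first result applies even when the distribution of the uncontaminated covariates is known exactly.

**Theorem 1.** *Let $m\ge p$. If a system of at most $m$ equations satisfying A.1–2 has an $\varepsilon$-uniform root functional on $\Gamma_1$, then*
$$\varepsilon\le C(\log p)^3\,\sqrt m/p .$$

This bound says nothing about systems that contain a scatter matrix, since these have about $p^2/2$ equations. The second result covers them when $\Sigma$ is unknown, and in particular when they are affine equivariant.

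**Theorem 2.** *Let $m\ge p$. If a system of at most $m$ equations satisfying A.1–2 has an $\varepsilon$-uniform root functional on $\Gamma_2$, then*
$$\varepsilon\le C(\log p)^4\,(m+p^2)^{1/4}/p .$$

**Remark 1.** The proofs use U.1 only through the continuity of $\xi(H)$ in total variation. Hence, if U.2 holds for an $\varepsilon$ above the bound, the functional has a discontinuity in one of the neighbourhoods. All distributions used in the proofs belong to families with bounded second moments. The theorems therefore remain true if U.1 is only required on $\{H:\mathsf E_H\|Z\|^2\le \ell\}$ for each finite $\ell$.

**Remark 2.** The model with an intercept contains (2.1), so both theorems apply to estimators of the slopes in that model.

### 3.1 Verification of conditions A.1–2

Let $\rho_0$ and $\rho_1$ be bisquare functions with tuning constants $d_0<d_1$. The S-estimator $(\tilde\theta,s)$ solves the $p+1$ equations given by
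$$\rho_0'\big((y-\tilde\theta^\top x)/s\big)\,x,\qquad \rho_0\big((y-\tilde\theta^\top x)/s\big)-1/2 .$$
The MM-estimator adds the $p$ equations given by $\rho_1'((y-\theta^\top x)/s)\,x$.

Condition A.1 is clear. For A.2, fix $x$ and regard these expressions as functions of $y$. The one involving $\rho_1'$ is non-constant on a longer interval than the others, and $1$, $\rho_0$ and $\rho_0'$ are linearly independent. So all coefficients of a vanishing linear combination are zero.

Both estimators satisfy U.2 on $\Gamma_2$ for every $\varepsilon<1/2$. It is therefore the addition of U.1 that produces the bounds in Theorems 1 and 2.

## 4 Uniform asymptotic normality when $\Sigma$ is known

Fix a smooth nonincreasing function $\omega$ with $\omega(q)=1$ for $0\le q\le1$ and $\omega(q)=q^{-2}$ for $q\ge2$. Note that
$$q\,\omega(q)\le2,\qquad (1+q)\,|\omega'(q)|\le C\,\omega(q).\tag{4.1}$$

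Given weights $w(x)$, we define the regression and scale functionals $(T(H),S(H))$ as the solution $(\theta,s)$, $s>0$, of
$$\mathsf E_H\Big[w(X)\,\frac{r\,X}{\sqrt{r^2+s^2}}\Big]=0,\qquad \mathsf E_H\Big[w(X)\Big(\frac{s}{\sqrt{r^2+s^2}}-b\Big)\Big]=0,\tag{4.2}$$
where $r=Y-\theta^\top X$ and $b=\mathsf E(1+u^2)^{-1/2}$.

To define the weights, split the covariates into $J=\lceil p/k\rceil$ blocks of size at most $k$. Let $\operatorname{bd}$ be the operation that sets to zero all entries of a matrix outside the diagonal blocks. Put $w(x)=\omega(x^\top Ax)$, where the positive definite block-diagonal matrix $A$ solves
$$\operatorname{bd}\mathsf E_H\big[w(X)XX^\top\big]=(1+6\varepsilon)I+\lambda^{-1}\log A,\qquad \lambda=\frac{\log(p/\varepsilon)}{3\varepsilon}.\tag{4.3}$$

Counting only the entries on or above the diagonal, (4.2) and (4.3) contain at most $p(k+3)/2+1$ equations, and as many unknowns. The estimator is the root at the empirical distribution when that root exists and is unique. It is defined arbitrarily otherwise.

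**Theorem 3.** *Suppose that $\varepsilon\sqrt{J\log(1/\varepsilon)}\le c$. Then the system (4.2)–(4.3) satisfies A.1–2 and has a unique root at every $H\in\mathcal H_\varepsilon(\Gamma_1)$. This root is $\varepsilon$-uniform on $\Gamma_1$, and $(T,S)$ is Fisher consistent and regression and scale equivariant. For every $\gamma\in\Gamma_1$, the estimator is uniformly asymptotically normal on $\mathcal H_\varepsilon(\gamma)$ and*
$$\sup_{H\in\mathcal H_\varepsilon(\gamma)}\|T(H)-\theta\|/\sigma\le C\varepsilon\sqrt{J\log(1/\varepsilon)}.$$

With a single block, neither the size of the neighbourhood nor the bias bound depends on $p$. In general, take the largest $k\le p$ with $p(k+3)/2+1\le m$. For $2p+1\le m\le p^2$ this gives $J\le Cp^2/m$, and Theorem 3 applies with $\varepsilon=c/\sqrt{J\log(2J)}$. Together with Theorem 1 this yields the following.

**Corollary 1.** *For $2p+1\le m\le p^2$,*
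$$\frac{c\,\sqrt m}{p\,\sqrt{\log(2p^2/m)}}\le\varepsilon_1(m,p)\le C(\log p)^3\,\frac{\sqrt m}{p}.$$

## 5 An affine equivariant estimator

When $\Sigma$ is unknown we take weighted moments up to order four as auxiliary parameters. Let $\pi(x)$ be the vector of all monomials of degree 0, 2 or 4. A vector $\mu$ of the same length defines a linear functional on the span of these monomials. We let $\mu$ range over the open set where $\mu(1)>0$ and $\Sigma_\mu=\mu(xx^\top)/\mu(1)$ is positive definite.

For a positive definite matrix $\Sigma$ let
$$\phi_\Sigma(x)=\big(\Sigma^{-1/2}xx^\top\Sigma^{-1/2}-I\big)/\sqrt2 .$$
We regard $\phi_\Sigma(x)$ as a vector in the Euclidean space of symmetric matrices, whose dimension is $D=p(p+1)/2$. With $\phi=\phi_{\Sigma_\mu}$ and $\lambda=\log(D/\varepsilon)$, put
$$A_\mu=\exp\big\{\lambda\big(\mu(\phi\phi^\top)-4I\big)\big\},\qquad w(x)=\omega\big(\phi(x)^\top A_\mu\,\phi(x)\big).$$
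The equations are (4.2) together with
$$\mathsf E_H\big[w(X)\,\pi(X)\big]=\mu .\tag{5.1}$$
There are $\binom{p+3}4+\binom{p+1}2+p+2=O(p^4)$ of them.

We also need a rule for choosing a root. Let $d(G,G')$ be the supremum of $|G(E)-G'(E)|$ over the sets $E=\{x:x^\top Bx\le t\}$, with $B$ symmetric and $t$ real. Call a root *admissible* if $d(H_X,N(0,\Sigma_\mu))\le1/2000$, where $H_X$ is the distribution of $X$ under $H$. The estimator is the admissible root at the empirical distribution when that root exists and is unique, and is arbitrary otherwise.

**Theorem 4.** *Suppose that $\varepsilon\le c/\log p$. Then the system (4.2), (5.1) satisfies A.1–2 and has a unique admissible root at every $H\in\mathcal H_\varepsilon(\Gamma_2)$. This root is $\varepsilon$-uniform on $\Gamma_2$, and $(T,S)$ is Fisher consistent and regression, scale and affine equivariant. For every $\gamma\in\Gamma_2$, the estimator is uniformly asymptotically normal on $\mathcal H_\varepsilon(\gamma)$ and*
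$$\sup_{H\in\mathcal H_\varepsilon(\gamma)}\|\Sigma^{1/2}(T(H)-\theta)\|/\sigma\le C\varepsilon^{3/4}.$$

Combining this with Theorem 2 identifies the exponent.

**Corollary 2.** *Let $c_0$ be the constant $c$ of Theorem 4. For all large $p$, the least $m$ with $\varepsilon_2(m,p)\ge c_0/\log p$ lies between $c\,p^4/(\log p)^{20}$ and $Cp^4$.*

## 6 Conclusion

At the normal model with unrestricted contamination, the size of the neighbourhoods on which estimating equations give uniform asymptotics is limited by the number of equations. Within conditions A.1–2, no change of loss function, weights or root selection overcomes this limit. Adding equations does, at the rates found above.

These results describe the dependence on $p$ and $m$. We have not optimized the constants, and the bounds give no numerical information for small $p$. They do not cover functionals defined in other ways, for example through depth or U-statistics, nor estimators whose auxiliary parameters are allowed to behave non-uniformly. The correct logarithmic factors remain open, as does the order of $\varepsilon_2(m,p)$ for $m$ well below $p^4$.

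## 7 Proofs

We write $H[g]$ for $\mathsf E_H\,g(Z)$.

In Sections 7.1–7.3, $\xi(\cdot)$ is an $\varepsilon$-uniform root functional on $\Gamma$ of a system of at most $m$ equations, with $m\ge p$. For $C$ large, Theorems 1 and 2 are trivial unless $p\ge100$, $m\le p^4$ and $\varepsilon\ge1/p$, so we assume these inequalities. Put
$$N=m+1,\qquad M=p^6,\qquad L=\log M .$$
Let $V_\xi$ be the linear span of $1$ and the components of $\psi(\cdot,\xi)$. Its dimension is at most $N$.

### 7.1 Continuation of roots

**Lemma 1.** *For every compact $G\subset\Gamma$, $\xi(\cdot)$ is continuous in total variation on $\mathcal H_\varepsilon(G)$.*

**Proof.** This is a standard two-point argument. Given $\delta$, choose $n$ so that the supremum in U.1 is at most $1/4$. If $H$ and $H'$ are at distance less than $1/(2n)$, their $n$-fold products are at distance less than $1/2$. The events $\|\hat\xi_n-\xi(H)\|\le\delta$ and $\|\hat\xi_n-\xi(H')\|\le\delta$ must then intersect, so $\|\xi(H)-\xi(H')\|\le2\delta$. ∎

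The next lemma spends part of the contamination on making the equations effectively bounded. The equations in force depend on the contamination, so a fixed point is needed.

**Lemma 2.** *There are a finitely supported distribution $Q$ and a radius $R$ with the following property. Let*
$$H_1=(1-\tfrac\varepsilon4)H_0+\tfrac\varepsilon4Q,\qquad \xi_1=\xi(H_1),\qquad \mathcal G=\{g\in V_{\xi_1}:\ g\ge0,\ H_1[g]\le1\},$$
*and write $\bar g=g\,\mathbb I\{\|z\|\le R\}$. Then $\mathcal G$ is compact and convex, and every $g\in\mathcal G$ satisfies*
$$0\le\bar g\le M,\qquad H_0[\bar g]\le2,\qquad P[g-\bar g]\le1/p\tag{7.1}$$
*for all centred normal distributions $P$ with covariance matrix at most $2I$.*

**Proof.** Let $\mathcal C$ be the compact set in U.2, and write $g_{a,\xi}=a^\top(1,\psi(\cdot,\xi))$. By A.1–2, $H_0[|g_{a,\xi}|]$ is continuous and positive on $\{\|a\|=1\}\times\mathcal C$. Hence the functions $g_{a,\xi}$ with $\xi\in\mathcal C$ and $H_0[|g_{a,\xi}|]\le2$ have bounded coefficients, and so a common polynomial envelope. They therefore satisfy the last inequality in (7.1) once $R$ is large. By compactness, for large $R$ the functions in A.2 are also linearly independent on the ball $\|z\|\le R$ for every $\xi\in\mathcal C$. Fix such an $R$.

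For $\xi\in\mathcal C$, choose $\dim V_\xi$ points $z_i$ in the ball that maximize the absolute determinant of the matrix with rows $(1,\psi(z_i,\xi))$. Cramer's rule gives $|g(z)|\le\sum_i|g(z_i)|$ for $g\in V_\xi$ and $\|z\|\le R$. Let $Q_\xi$ be uniform on these points. By continuity,
$$\sup_{\|z\|\le R}|g(z)|\le2N\,Q_\xi[|g|]\qquad\text{for all }g\in V_{\xi'}\tag{7.2}$$
and all $\xi'$ in an open neighbourhood of $\xi$.

Cover $\mathcal C$ by finitely many of these neighbourhoods, with distributions $Q_j$ and a subordinate partition of unity $\chi_j$. For $\alpha$ in the probability simplex let $H^\alpha=(1-\varepsilon/4)H_0+(\varepsilon/4)\sum_j\alpha_jQ_j$. By Lemma 1, $\alpha\mapsto(\chi_j(\xi(H^\alpha)))_j$ is a continuous map of the simplex into itself. Brouwer's theorem gives a fixed point $\alpha$, and we take $Q=\sum_j\alpha_jQ_j$.

If $\alpha_j>0$, then $\xi_1$ lies in the $j$-th neighbourhood. Averaging shows that (7.2) holds for $Q$ on $V_{\xi_1}$. For $g\in\mathcal G$ we have $H_0[g]\le2$ and $Q[g]\le4/\varepsilon$. The first inequality shows that the closed convex set $\mathcal G$ is bounded, and the second gives $\bar g\le8N/\varepsilon\le M$. ∎

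**Lemma 3.** *Let $\gamma(t)$, $0\le t\le1$, be a continuous path in $\Gamma$ with $\gamma(0)=\gamma_0$. Suppose that*
$$H_{\gamma(t)}[g]\le H_0[g]+\varepsilon/4\qquad\text{for all }t\text{ and all }g\in\mathcal G .\tag{7.3}$$
*Then $\xi(H)=\xi_1$ for some $H\in\mathcal H_\varepsilon(\gamma(1))$.*

**Proof.** Write $\psi^1=\psi(\cdot,\xi_1)$.

(a) *A path along which $\xi_1$ remains a root.* On $V_{\xi_1}$ define
$$\ell_t(g)=\frac2\varepsilon\Big(H_1[g]-(1-\tfrac\varepsilon2)H_{\gamma(t)}[g]\Big),$$
so that $\ell_t(1)=1$. If $g\ge0$ and $H_1[g]=1$, then (7.3) gives
$$(1-\tfrac\varepsilon2)H_{\gamma(t)}[g]\le(1-\tfrac\varepsilon2)\Big(\frac1{1-\varepsilon/4}+\frac\varepsilon4\Big)<1 .$$
Thus $\ell_t(g)>0$ for every nonzero $g\ge0$ in $V_{\xi_1}$.

It follows that $\ell_t(\psi^1)$ is an interior point of the convex hull of the range of $\psi^1$. Otherwise separation would give $a\ne0$ with $g=a^\top(\psi^1-\ell_t(\psi^1))\ge0$. This $g$ is nonzero by A.2, yet $\ell_t(g)=0$.

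Locally in $t$, the point $\ell_t(\psi^1)$ stays in a fixed simplex contained in that convex hull. Each vertex is the mean of $\psi^1$ under a finitely supported distribution. Barycentric coordinates and a partition of unity on $[0,1]$ then give distributions $Q_t$ on a fixed finite set, continuous in $t$, with $Q_t[\psi^1]=\ell_t(\psi^1)$. The distributions
$$H(t)=(1-\tfrac\varepsilon2)H_{\gamma(t)}+\tfrac\varepsilon2Q_t$$
satisfy $H(t)[\psi^1]=H_1[\psi^1]=0$.

Precede this path by the segment from $H_1$ to $H(0)$, reparametrize, and extend it as a constant outside $[0,1]$. We obtain a path, continuous in total variation, with
$$H(0)=H_1,\qquad H(t)\ge(1-\tfrac\varepsilon2)H_{\gamma(t)},\qquad H(t)[\psi^1]=0\qquad(t\in\mathbb R).$$

(b) *The functional keeps this root.* The set $\{t:\xi(H(t))=\xi_1\}$ contains 0 and is closed by Lemma 1. It suffices to show that it is open.

Let $t_0$ belong to this set. By A.2 the covariance matrix of $\psi^1$ under $H_{\gamma(t_0)}$ is nonsingular. Hence, for a suitable bounded truncation $\chi$ of $\psi^1$, the matrix
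$$\mathbf D(t,\xi)=\operatorname{Cov}_{H_{\gamma(t)}}\big(\psi(Z,\xi),\chi(Z)\big)$$
is nonsingular for $(t,\xi)$ near $(t_0,\xi_1)$. For small vectors $a$ define
$$dH(t,a)=dH(t)+a^\top\big(\chi-H_{\gamma(t)}[\chi]\big)\,dH_{\gamma(t)} .$$
This distribution lies in $\mathcal H_\varepsilon(\gamma(t))$ and has all moments. By (2.2), $\xi=\xi(H(t,a))$ satisfies
$$H(t)[\psi(\cdot,\xi)]+\mathbf D(t,\xi)\,a=0 .\tag{7.4}$$

The map $(t,a)\mapsto(t,\xi(H(t,a)))$ is continuous, between spaces of the same dimension. It is injective near $(t_0,0)$, because (7.4) determines $a$ from $(t,\xi)$. By the invariance of domain theorem it is open there, so its image contains $(t,\xi_1)$ for all $t$ near $t_0$. For the corresponding $a$, (7.4) reads $\mathbf D(t,\xi_1)a=0$. Hence $a=0$ and $\xi(H(t))=\xi_1$. ∎

### 7.2 Gaussian estimates

Let $W$ be a standard normal vector, $\|\cdot\|_q$ the corresponding $L^q$ norm, $h_k$ the normalized Hermite polynomials, and $\Pi_k$ the projection onto the Hermite polynomials of total degree $k$. For $|s|<1$ and square integrable $f$, Mehler's formula gives
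$$U_sf(x):=\mathsf E f\big(sx+\sqrt{1-s^2}\,W\big)=\sum_{k\ge0}s^k\,\Pi_kf(x).$$

Nelson's inequality states that $\|U_sf\|_2\le\|f\|_{1+s^2}$; see Janson (1997) for both facts. Taking $s^2=1/L$, we see that if $0\le f\le M$ and $\mathsf Ef(W)\le2$, then
$$\|U_sf\|_2\le2e\quad(|s|\le L^{-1/2}),\qquad \|\Pi_kf\|_2\le\min\{M,\ 2eL^{k/2}\}.\tag{7.5}$$

We also use the following bound. If a family $\mathcal F$ of continuous functions lies in a space of dimension at most $N$, then expansion in an orthonormal basis and the Cauchy–Schwarz inequality give
$$\mathsf E\sup_{f\in\mathcal F}|f(W)|\le\sqrt N\,\sup_{f\in\mathcal F}\|f\|_2 .\tag{7.6}$$

**Lemma 4.** *Let $v$ be uniform on the unit sphere of a subspace $E\subset\mathbb R^p$ of dimension $d\ge p/2$. For each $k\ge2$, let $\mathcal B_k$ be a set of $k$-tensors of norm at most $b_k\le M$, contained in a space of dimension at most $N$. Put $e_k=\mathsf E\sup_{B\in\mathcal B_k}|\langle B,v^{\otimes k}\rangle|$. Then*
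$$e_2\le Cb_2\frac{\sqrt N}p,\qquad e_k\le Cb_k\frac{N^{1/4}}{p^{k/4}}\quad(3\le k\le32),\qquad \sum_{k>32}e_k\le\frac Cp .$$

**Proof.** Let $P_k$ be the orthogonal projection onto the span of $\mathcal B_k$, and let $\Omega_k$ be the second moment operator of $v^{\otimes k}$. Then $e_k^2\le b_k^2\operatorname{tr}(P_k\Omega_k)$.

For a matrix $B$ we have $\mathsf E(v^\top Bv)^2\le(\langle B,P_E\rangle^2+2\|B\|^2)/d^2$, where $P_E$ is the projection onto $E$. Summing over an orthonormal basis of the span of $\mathcal B_2$ gives $\operatorname{tr}(P_2\Omega_2)\le(d+2N)/d^2$. Since $N\ge p$, the first bound follows.

Let $t=v^\top v'$, where $v'$ is an independent copy of $v$. Then $\|\Omega_k\|^2=\mathsf Et^{2k}$ and $\operatorname{tr}(P_k\Omega_k)\le\sqrt N\|\Omega_k\|$, so
$$e_k\le b_k\,(N\,\mathsf Et^{2k})^{1/4}.$$
The second bound follows from $\mathsf Et^{2k}\le(2k-1)!!\,d^{-k}$.

Finally, by Hölder's inequality,
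$$\sum_{j\ge1}(\mathsf Et^{64+2j})^{1/4}\le C\Big(\sum_{j\ge1}j^4\,\mathsf Et^{64+2j}\Big)^{1/4}\le C\big(\mathsf E[t^{64}(1-t^2)^{-5}]\big)^{1/4}\le Cd^{-8}.$$
The last step uses Cauchy–Schwarz and $\mathsf E(1-t^2)^{-10}\le C$, which holds because $1-t^2$ has the $\mathrm{Beta}((d-1)/2,1/2)$ distribution and $d\ge50$. Since $MN^{1/4}\le2p^7$, the third bound follows. ∎

Counting dimensions does not control the terms of lowest degree. For these we use nonnegativity, in the manner of Glaeser's inequality. For $0<r\le1/2$ put
$$\bar Uf=\frac1{2\pi}\int_0^{2\pi}U_{r\sin\vartheta}f\,d\vartheta .$$
This operator is linear, preserves order, and preserves the Gaussian mean.

**Lemma 5.** *Let $\mathcal F$ be a family of functions on $\mathbb R^p$, contained in a space of dimension at most $N$, with $0\le f\le M$ and $\mathsf Ef(W)\le\beta$. There is a function $\Delta\ge0$ with $\mathsf E\Delta(W)\le1$ such that, pointwise and for all $f\in\mathcal F$,*
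$$\max\Big\{\frac{r\,|\Pi_1f|}{L^{3/2}},\ \frac{-r^2\,\Pi_2f}{L^{5/2}}\Big\}\le C\sqrt{(\beta+\Delta)(\bar Uf+2\Delta)} .$$

**Proof.** Let $K=\lceil\log_2(M\sqrt N)\rceil\le CL$ and $\Delta=\sum_{k>K}2^{-k}\sup_f|\Pi_kf|$. By (7.6), $\mathsf E\Delta(W)\le1$. Fix $f$ and a point where $\Delta<\infty$, and consider the trigonometric polynomial
$$q(\vartheta)=\Delta+\sum_{k\le K}(r\sin\vartheta)^k\,\Pi_kf .$$
It satisfies $0\le U_{r\sin\vartheta}f\le q(\vartheta)\le U_{r\sin\vartheta}f+2\Delta$, and
$$q(0)\le\beta+\Delta,\qquad q'(0)=r\,\Pi_1f,\qquad q''(0)=2r^2\,\Pi_2f .$$

By the Fejér–Riesz theorem, $q=|F|^2$ with $F(\vartheta)=\sum_{j=0}^Ka_je^{ij\vartheta}$. Integrating gives $\|a\|^2\le\bar Uf+2\Delta$. Now $|q'|\le2|F||F'|$ and $-q''\le2|F||F''|$, while $|F'|\le K^{3/2}\|a\|$ and $|F''|\le K^{5/2}\|a\|$. Evaluating at $\vartheta=0$ completes the proof. ∎

For a convex body $\mathcal K$, let $h_{\mathcal K}$ be its support function and $\|\cdot\|_{\mathcal K}$ its gauge. Let $\operatorname{vr}(\mathcal K)$ be the radius of the ball with the same volume. We use two results from Pisier (1989, Chapters 1–3).

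- *Urysohn's inequality:* $\operatorname{vr}(\mathcal K)$ is at most the average of $h_{\mathcal K}$ over the unit sphere.
- *The Figiel–Tomczak-Jaegermann–Pisier estimate:* for every symmetric convex body $\mathcal K\subset\mathbb R^p$ there is a positive definite matrix $A$ with
$$\mathsf E\|AW\|_{\mathcal K}\ \mathsf E\,h_{\mathcal K}(A^{-1}W)\le Cp\log p .\tag{7.7}$$

**Lemma 6.** *For $g\in\mathcal G$ let $a(g)=H_0[\bar g\,YX]\in\mathbb R^p$. There is a subspace $E$ of dimension at least $p/2$ such that, for $v$ uniform on its unit sphere,*
$$\mathsf E\sup_{g\in\mathcal G}|v^\top a(g)|\le CL^3\sqrt N/p .$$

**Proof.** Let $\tau=2N/p\ge2$. For $h\in\mathcal G$ let $\mathcal G_h=\{g\in\mathcal G:g\le\tau h\}$.

(a) *Each set $a(\mathcal G_h)$ is small.* Let $f_g^\pm(x)=\mathsf E[\bar g(x,u)\,u_\pm]$, where $u_\pm$ are the positive and negative parts of a standard normal variable. These functions are linear in $g$ and lie between 0 and $M$. Splitting according to whether $|u|\le\sqrt{2L}$ and using (7.1) gives $\mathsf Ef_g^\pm(W)\le4\sqrt L$. Moreover,
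$$W^\top a(g)=\Pi_1f_g^+(W)-\Pi_1f_g^-(W),$$
and $\bar Uf_g^\pm\le\tau\,\bar Uf_h^\pm$ for $g\in\mathcal G_h$. Lemma 5 with $r=1/2$ and Cauchy–Schwarz yield
$$\mathsf E\sup_{g\in\mathcal G_h}|W^\top a(g)|\le CL^2\sqrt\tau .\tag{7.8}$$

(b) *A random covering.* This step is a one-sided version of the translation argument behind the dual Sudakov inequality. Let $h$ be uniformly distributed on $\mathcal G$ within its linear span. For fixed $g\in\mathcal G$, the set $g/\tau+(1-1/\tau)\mathcal G$ lies in $\mathcal G$, and its members $h$ satisfy $g\le\tau h$. Hence
$$P[g\in\mathcal G_h]\ge(1-1/\tau)^N\ge e^{-p}.$$

Let $\mathbb B$ be the unit ball of $\mathbb R^p$, and put
$$\mathcal K=a(\mathcal G)-a(\mathcal G)+p^{-1/2}\mathbb B,\qquad \mathcal K_{h,h'}=a(\mathcal G_h)-a(\mathcal G_{h'})+p^{-1/2}\mathbb B .$$
For independent $h$ and $h'$, each point of $\mathcal K$ lies in $\mathcal K_{h,h'}$ with probability at least $e^{-2p}$. Let $F$ be any subspace of dimension at least $p/2$. Fubini's theorem, Urysohn's inequality in $F$ and (7.8) give
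$$\operatorname{vr}(\mathcal K\cap F)\le e^4\sup_{h,h'}\operatorname{vr}(\mathcal K_{h,h'}\cap F)\le CL^2\sqrt{\tau/p}\le CL^2\sqrt N/p .\tag{7.9}$$

(c) *Choice of the subspace.* Take $A$ as in (7.7), and let $\alpha$ be a median of its eigenvalues. Let $E$ and $F$ be spanned by the eigenvectors with eigenvalues at most $\alpha$ and at least $\alpha$, respectively. Both have dimension at least $p/2$.

The expected norm of $\sum_jc_jW_jx_j$ is even and convex in each $c_j$, and hence nondecreasing in $|c_j|$. Therefore
$$\mathsf E\,h_{\mathcal K}(P_EW)\le\alpha\,\mathsf E\,h_{\mathcal K}(A^{-1}W),\qquad \mathsf E\|P_FW\|_{\mathcal K}\le\alpha^{-1}\,\mathsf E\|AW\|_{\mathcal K}.$$
Let $v$ and $v'$ be uniform on the unit spheres of $E$ and $F$. Then (7.7) gives $\mathsf E\,h_{\mathcal K}(v)\,\mathsf E\|v'\|_{\mathcal K}\le C\log p$. Polar coordinates and Jensen's inequality give $\operatorname{vr}(\mathcal K\cap F)\ge1/\mathsf E\|v'\|_{\mathcal K}$. With (7.9) we obtain $\mathsf E\,h_{\mathcal K}(v)\le CL^3\sqrt N/p$. This proves the lemma, because $\pm a(\mathcal G)\subset\mathcal K$. ∎

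### 7.3 The upper bounds

**Proof of Theorem 1.** For a unit vector $v$ and $|\rho|<1$ let $\gamma_\rho=(\rho v,\sqrt{1-\rho^2},I)$. By Mehler's formula, the density of $H_{\gamma_\rho}$ with respect to $H_0$ is $\sum_k\rho^kh_k(v^\top x)h_k(y)$.

Since $H_0[h_k(v^\top X)h_k(v'^\top X)]=(v^\top v')^k$, the map $v^{\otimes k}\mapsto h_k(v^\top x)h_k(y)$ extends to a linear isometry from the symmetric $k$-tensors into the range of $\Pi_{2k}$. Hence there are tensors $B_k(g)$, linear in $g$, with $\|B_k(g)\|\le\|\Pi_{2k}\bar g\|_2$ and
$$H_{\gamma_\rho}[\bar g]-H_0[\bar g]=\rho\,v^\top a(g)+\sum_{k\ge2}\rho^k\langle B_k(g),v^{\otimes k}\rangle .$$

Take $v$ uniform on the unit sphere of the subspace in Lemma 6. By (7.5), Lemma 4 applies with $b_k=\min\{M,2eL^k\}$. Using $N\ge p$ and $L^4\le Cp$, we obtain
$$\mathsf E\sup_{|\rho|<1}\,\sup_{g\in\mathcal G}\big|H_{\gamma_\rho}[\bar g]-H_0[\bar g]\big|\le CL^3\frac{\sqrt N}p+C\sum_{k=3}^{32}\frac{L^kN^{1/4}}{p^{k/4}}+\frac Cp\le CL^3\frac{\sqrt N}p .$$
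By (7.1), there is then a fixed $v$ with $H_{\gamma_\rho}[g]-H_0[g]\le CL^3\sqrt N/p$ for all $|\rho|<1$ and $g\in\mathcal G$.

Suppose that this bound is at most $\varepsilon/4$. By Lemma 3, each neighbourhood $\mathcal H_\varepsilon(\gamma_\rho)$ contains a distribution at which $T$ equals $T(H_1)$. By U.2,
$$\sup_{|\rho|<1}\frac{\|T(H_1)-\rho v\|}{\sqrt{1-\rho^2}}<\infty .$$
Letting $\rho\to1$ and $\rho\to-1$ gives $T(H_1)=v$ and $T(H_1)=-v$, a contradiction. Hence $\varepsilon\le CL^3\sqrt N/p$. ∎

**Proof of Theorem 2.** We first shrink the covariates in one direction, and then move the regression in that direction.

For $0\le t<1$ let $P_t$ be the model with $\theta=0$, $\sigma=1$ and $\Sigma_t=I-tvv^\top$. Its density with respect to $H_0$ is
$$\sum_{j\ge0}(-t)^j\alpha_j\,h_{2j}(v^\top x),\qquad \alpha_j=\frac{\sqrt{(2j)!}}{2^jj!}\in(0,1].$$
Let $f_g(x)=\mathsf E\,\bar g(x,u)$. As before, there are symmetric tensors $B_k(g)$, linear in $g$, with $\langle B_k(g),v^{\otimes k}\rangle=\mathsf E[f_g(W)h_k(v^\top W)]$. By (7.5), $\|B_k(g)\|\le\min\{M,2eL^{k/2}\}$. Put
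$$\zeta(v)=\sup_{g\in\mathcal G}\big(-v^\top B_2(g)v\big),$$
which is nonnegative because $0\in\mathcal G$. Then
$$P_t[\bar g]-H_0[\bar g]\le\zeta(v)+\sum_{k\ge4}\big|\langle B_k(g),v^{\otimes k}\rangle\big|.$$

Take $v=W/\|W\|$. By Lemma 4, the supremum over $g$ of the last sum has expectation at most $CL^2N^{1/4}/p$.

To bound $\zeta$, note that $\sqrt2\,\Pi_2f_g(W)=W^\top B_2(g)W-\operatorname{tr}B_2(g)$ and $|\operatorname{tr}B_2(g)|\le2eL\sqrt p$. With $r=L^{-1/2}$, (7.5) and (7.6) give $\mathsf E\sup_g\bar Uf_g(W)\le2e\sqrt N$. Lemma 5 and Cauchy–Schwarz then yield
$$p\,\mathsf E\zeta(v)=\mathsf E\big[\|W\|^2\zeta(v)\big]\le CL^{7/2}N^{1/4}+CL\sqrt p .$$
Together with (7.1), this gives a fixed $v$ such that
$$P_t[g]-H_0[g]\le\eta:=CL^4(m+p^2)^{1/4}/p\qquad(0\le t<1,\ g\in\mathcal G).$$

Now let $\gamma_{t,\rho}=(\rho v/\sqrt{1-t},\ \sqrt{1-\rho^2},\ \Sigma_t)$. The covariance matrix of $Z$ under this model differs from that under $P_t$ only in $\operatorname{Cov}(X,Y)=\rho\sqrt{1-t}\,v$. By A.1, the expectation of $\psi(\cdot,\xi_1)$ under a centred normal distribution is uniformly continuous on bounded sets of positive semidefinite covariance matrices. Since $\mathcal G$ is compact, we can fix $t<1$ such that $|H_{\gamma_{t,\rho}}[g]-P_t[g]|\le\eta$ for all $|\rho|<1$ and $g\in\mathcal G$.

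Suppose that $2\eta\le\varepsilon/4$. Then Lemma 3 applies to the path from $\gamma_0$ through $\gamma_{t,0}$ to $\gamma_{t,\rho}$. By U.2, $\|\Sigma_t^{1/2}T(H_1)-\rho v\|/\sqrt{1-\rho^2}$ is bounded for $|\rho|<1$. This is impossible, as in the previous proof. Hence $\varepsilon<8\eta$. ∎

### 7.4 The constructions

Both systems satisfy A.1. To check A.2, fix $x$ in a vanishing linear combination. The functions $1$, $r/\sqrt{r^2+s^2}$ and $s/\sqrt{r^2+s^2}$ of $r$ are linearly independent and $w>0$, so the coefficients of the components in (4.2) vanish. What remains is a constant plus $w$ times a polynomial. The second term tends to zero as $\|x\|\to\infty$, so both terms vanish.

The weights depend only on the covariates. This gives regression and scale equivariance, and it shows that $(\theta,\sigma)$ solves (4.2) at $H_\gamma$. In Section 5, a nonsingular linear transformation of $X$ acts orthogonally on $\phi_{\Sigma_\mu}$, so it preserves the weights and admissibility. It is therefore enough to work on $\mathcal H_\varepsilon(\gamma_0)$.

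In both systems $\psi$ and $\partial_\xi\psi$ extend continuously to the compact sample space $(\mathbb R^p\cup\{\infty\})\times[-\infty,\infty]$. All terms containing $w$ or its derivatives vanish at $x=\infty$. We let $H^*$ be any distribution on this space, and we write $\bar{\mathcal H}$ for the resulting weakly compact set of distributions $H=(1-\varepsilon)H_0+\varepsilon H^*$.

**Lemma 7.** *Let $H\in\bar{\mathcal H}$. Let $\phi(x)\in\mathbb R^D$ be either $x$ with any partition into blocks, or $\phi_\Sigma(x)$ with a single block. Suppose that $H_0[\phi\phi^\top]\preceq\kappa I$. Let $3\varepsilon\le\delta\le1$ and $\lambda=\delta^{-1}\log(D/\varepsilon)$. Then*
$$\operatorname{bd}H[w\,\phi\phi^\top]=(\kappa+2\delta)I+\lambda^{-1}\log A,\qquad w=\omega(\phi^\top A\phi),\tag{7.10}$$
*has a unique positive definite block-diagonal solution, at which its derivative in $A$ is nonsingular. Moreover,*
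$$\operatorname{tr}A\le3\varepsilon/\delta,\qquad H_0[1-w]\le3\varepsilon,\qquad \operatorname{bd}H[w\,\phi\phi^\top]\preceq(\kappa+2\delta)I .$$

**Proof.** Put $q=\phi^\top A\phi$, with $q=\infty$ at $x=\infty$. Equation (7.10) is the stationarity condition for
$$-H\Big[\int_0^q\omega\Big]+(\kappa+2\delta)\operatorname{tr}A+\lambda^{-1}\operatorname{tr}(A\log A-A).$$
The first term is bounded, convex and nonincreasing in $A$. The last term grows superlinearly and has a positive definite Hessian. At a singular $A$ its derivative in the direction $I$ is $-\infty$. So the minimizer is unique, positive definite and nondegenerate.

Multiply (7.10) by $A$ and take the trace. By (4.1), and because $q\ge1$ wherever $w<1$,
$$(\kappa+2\delta)\operatorname{tr}A+\lambda^{-1}\operatorname{tr}(A\log A)=H[qw]\le\kappa\operatorname{tr}A-H_0[1-w]+2\varepsilon .$$
Every eigenvalue $a$ of $A$ satisfies $a\log a\ge-\lambda\delta a-e^{-\lambda\delta}$. Since $\lambda\ge1$, this gives $\lambda^{-1}\operatorname{tr}(A\log A)\ge-\delta\operatorname{tr}A-\varepsilon$. Hence $\delta\operatorname{tr}A+H_0[1-w]\le3\varepsilon$. In particular $\operatorname{tr}A\le1$, so $\log A\preceq0$, which gives the last claim. ∎

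If $H_0[1-w]\le3\varepsilon$ and $\|e\|=1$, the normal tail bound gives
$$H_0\big[(1-w)\,|e^\top X|^j\big]\le C\varepsilon\,\{\log(1/\varepsilon)\}^{j/2},\qquad j=1,2.\tag{7.11}$$

**Lemma 8.** *Let $H$ and $w$ be as in Lemma 7, and put*
$$\beta=\varepsilon\sqrt{\log(1/\varepsilon)}+\sup_{\|e\|=1}\varepsilon\,H^*\big[w\,|e^\top X|\big].$$
*If $\beta\le c$, then (4.2) has a unique solution. Its derivative in $(\theta,s)$ is nonsingular there, and $\|\theta\|+|s-1|\le C\beta$.*

**Proof.** Equations (4.2) are the stationarity conditions for the convex function
$$\Lambda(\theta,s)=H\big[w\big(\sqrt{r^2+s^2}-|Y|-bs\big)\big].$$
Its second derivative in the direction $(e,e')$ is $H[w\,(s\,e^\top X+re')^2(r^2+s^2)^{-3/2}]$. The component $H_0$ makes this positive for $(e,e')\ne0$.

Let $\Lambda_0$ be the same function with $H=H_0$ and $w=1$. It is minimized at $(0,1)$, and its Hessian is at least $c_1I$ on the ball of radius $1/2$ about that point. The constant $c_1>0$ does not depend on $p$, since a rotation places $\theta$ and $e$ in a fixed plane.

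By (7.11), $\|\nabla\Lambda-\nabla\Lambda_0\|\le C_1\beta$ everywhere. So the radial derivative of $\Lambda$ is positive on the sphere of radius $2C_1\beta/c_1\le1/2$ about $(0,1)$, and the minimizer lies inside that sphere. ∎

**Lemma 9.** *Consider either system, or its subsystem for the weights. Suppose that $\xi(H)$ is a root that is continuous on $\bar{\mathcal H}$, with $\mathbf C_H$ nonsingular. Then there is $r_0>0$ such that, with probability tending to one uniformly on $\mathcal H_\varepsilon(\gamma_0)$, the sample equations have exactly one root within distance $r_0$ of $\xi(H)$. This root satisfies (2.3) and, for the full system, (2.4).*

**Proof.** The range of $\xi(\cdot)$ is compact and $\mathbf C_H^{-1}$ is bounded. On a compact neighbourhood of this range, $\psi$ and $\partial_\xi\psi$ are bounded and uniformly continuous. Let $H_n$ be the empirical distribution. A finite net and Chebyshev's inequality show that $(H_n-H)[\psi]$, $(H_n-H)[\partial_\xi\psi]$ and $(H_n-H)[\psi\psi^\top]$ are $Uo_P(1)$, uniformly in $\xi$ on this set. Also, $\sqrt n\,H_n[\psi(\cdot,\xi(H))]$ has a bounded second moment.

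Hence, for small fixed $r_0$ and with probability tending to one uniformly, the map
$$\xi\mapsto\xi-\mathbf C_H^{-1}H_n[\psi(\cdot,\xi)]$$
sends the ball of radius $r_0$ about $\xi(H)$ into itself and has Lipschitz constant at most $1/2$. Its unique fixed point is within $2\|\mathbf C_H^{-1}H_n[\psi(\cdot,\xi(H))]\|$ of $\xi(H)$. The mean value theorem now gives (2.3).

By A.2 and compactness, $H[\psi\psi^\top]\succeq(1-\varepsilon)H_0[\psi\psi^\top]$ is uniformly positive definite, and the sandwich matrix is estimated with error $Uo_P(1)$. Since $\psi$ is bounded, the Lindeberg theorem applies along every sequence of distributions in the neighbourhood. Slutsky's and Pólya's theorems then give (2.4). ∎

**Proof of Theorem 3.** Equation (4.3) is (7.10) with $\phi(x)=x$, $\kappa=1$ and $\delta=3\varepsilon$. If a unit vector $e$ is supported on one block, Lemma 7 and (7.11) give
$$\varepsilon H^*[w(e^\top X)^2]\le1+6\varepsilon-(1-\varepsilon)H_0[w(e^\top X)^2]\le C\varepsilon\log(1/\varepsilon).$$
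Split an arbitrary unit vector $e$ into its blocks $e_1,\dots,e_J$. Then
$$H^*[w|e^\top X|]\le C\sqrt{\log(1/\varepsilon)}\,\sum_j\|e_j\|\le C\sqrt{J\log(1/\varepsilon)} .$$
Lemma 8 now gives the unique root and the bias bound.

The Jacobian is block triangular with nonsingular diagonal blocks. By the implicit function theorem and uniqueness, $\xi(H)$ is continuous on $\bar{\mathcal H}$. Thus U.2 holds and Lemma 9 applies. In each of the two stages, the sample root provided by Lemma 9 is a nondegenerate stationary point of a convex function. It is therefore the only sample root, and it equals the estimator. Finally, (2.3) and equivariance give U.1. ∎

**Proof of Theorem 4.** Fix $H\in\bar{\mathcal H}$ and let $\mathcal S=\{\Sigma:\|\Sigma-I\|\le1/10\}$. For $\Sigma\in\mathcal S$ and symmetric $B$ with $\|B\|=1$,
$$H_0[\langle B,\phi_\Sigma\rangle^2]=\operatorname{tr}\{(B\Sigma^{-1})^2\}+\tfrac12\langle B,\Sigma^{-1}-I\rangle^2\le2 .$$
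Apply Lemma 7 with $\phi=\phi_\Sigma$, $\kappa=2$ and $\delta=1$. It gives a matrix $A$ and weights $w$, continuously differentiable in $\Sigma$, with $\operatorname{tr}A\le3\varepsilon$ and $H[w\phi\phi^\top]\preceq4I$. Put
$$F(\Sigma)=H[wXX^\top]/H[w].$$
The roots of (5.1) with $\Sigma_\mu\in\mathcal S$ correspond one to one to the fixed points of $F$, through $\mu=H[w\pi]$.

(a) *$F$ maps $\mathcal S$ into its interior.* We have $\langle B,xx^\top-I\rangle=\sqrt2\,\langle\Sigma^{1/2}B\Sigma^{1/2},\phi\rangle+\langle B,\Sigma-I\rangle$, and so
$$H\big[w\,\langle B,XX^\top-I\rangle^2\big]\le C\qquad(\|B\|=1).\tag{7.12}$$
Under $H_0$, $\langle B,XX^\top-I\rangle$ has mean 0 and variance 2. Also $H_0[1-w]\le3\varepsilon$ and $H[w]\ge1/2$. Applying Cauchy–Schwarz to each component of $H$ gives $\|F(\Sigma)-I\|\le C\sqrt\varepsilon$.

(b) *$F$ is a contraction.* Let a dot denote differentiation in a direction $\dot\Sigma$ of norm one. With $G=(\Sigma^{-1/2})^{\boldsymbol\cdot}\,\Sigma^{1/2}$ we have $\|G\|\le C$ and, in matrix notation,
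$$\dot\phi=G\phi+\phi G^\top+(G+G^\top)/\sqrt2 .$$
In vector notation it follows that $H[w\dot\phi\dot\phi^\top]\preceq CI$. Hence $R=H[w(\dot\phi\phi^\top+\phi\dot\phi^\top)]$ has operator norm at most $C$.

Let $q=\phi^\top A\phi$ and $\varpi=-\omega'(q)\ge0$. Write $\dot q=q_1+q_2$, with $q_1=\phi^\top\dot A\phi$ and $q_2=2\dot\phi^\top A\phi$. Differentiating (7.10) gives
$$H[\varpi\,\dot q\,\phi\phi^\top]=R-\lambda^{-1}(\log A)^{\boldsymbol\cdot}.\tag{7.13}$$
Work in an eigenbasis of $A$, with eigenvalues $a_i$. The $(i,j)$ entry of $(\log A)^{\boldsymbol\cdot}$ is $\dot A_{ij}$ divided by the logarithmic mean of $a_i$ and $a_j$, and this mean is at most $(a_i+a_j)/2$. Taking the inner product of (7.13) with $\dot A$, we obtain
$$H[\varpi\dot q\,q_1]\le\sum_{i,j}\Big(R_{ij}\dot A_{ij}-\frac{2\dot A_{ij}^2}{\lambda(a_i+a_j)}\Big)\le\frac\lambda4\operatorname{tr}(AR^2)\le C\lambda\varepsilon .$$
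By (4.1),
$$H[\varpi q_2^2]\le4H[\varpi\,q\ \dot\phi^\top A\dot\phi]\le C\operatorname{tr}A\le C\varepsilon .$$
Since $\dot q^2\le2\dot q\,q_1+q_2^2$, it follows that $H[\varpi\dot q^2]\le C\lambda\varepsilon$. Now
$$\langle B,\dot F\rangle=-H\big[\varpi\,\dot q\,\langle B,XX^\top-F\rangle\big]/H[w].$$
Cauchy–Schwarz, (4.1) and (7.12) give $\|\dot F\|\le C\sqrt{\lambda\varepsilon}$. This is at most $1/2$, because $\lambda\varepsilon=\varepsilon\log(D/\varepsilon)$ and $\varepsilon\le c/\log p$. Thus (5.1) has exactly one root with $\Sigma_\mu\in\mathcal S$.

(c) *The root is nondegenerate.* Let $\dot\mu$ lie in the kernel of the Jacobian of (5.1). Then $\dot\mu=H[\dot w\pi]$, where the dots now denote the derivatives induced by $\dot\mu$. Differentiating the definitions of $A_\mu$ and $\Sigma_\mu$ shows that (7.13) holds and that $\dot\Sigma=\dot F$. By Lemma 7, (7.13) determines $\dot A$ linearly from $\dot\Sigma$. Part (b) then forces $\dot\Sigma=0$, so that $\dot A=0$, $\dot w=0$ and $\dot\mu=0$.

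Taking $B=ee^\top$ in (7.12) gives $H[w(e^\top X)^4]\le C$ for $\|e\|=1$. By Hölder's inequality, Lemma 8 applies with $\beta\le C\varepsilon^{3/4}$. This gives $(T,S)$ and the bias bound. The full Jacobian is block triangular and nonsingular. As in the proof of Theorem 3, the root is continuous on $\bar{\mathcal H}$, U.2 holds, and Lemma 9 applies.

(d) *Admissibility selects this root.* For two centred normal distributions, $d$ equals the total variation distance. Devroye *et al.* (2018, Theorem 1.1) show that this distance between $N(0,\Sigma)$ and $N(0,I)$ lies between $1/100$ and $3/2$ times $\min\{1,\|\Sigma-I\|\}$.

Suppose that the covariate distribution is within $d$-distance $2\varepsilon\le1/2000$ of $N(0,I)$. Then every admissible root has $\Sigma_\mu\in\mathcal S$. Conversely, for small $c$, every root with $\|\Sigma_\mu-I\|\le C\sqrt\varepsilon$ is admissible. This proves the claim for $H\in\mathcal H_\varepsilon(\gamma_0)$.

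The sets defining $d$ form a Vapnik–Chervonenkis class. So the same supposition holds for the empirical distribution with probability tending to one uniformly, and the root of Lemma 9 is then admissible. It remains to exclude other admissible sample roots.

Any such root has $\Sigma_\mu\in\mathcal S$ and $\mu(\phi\phi^\top)\succeq0$, so $A_\mu\succeq e^{-4\lambda}I$. This bounds $w\pi$, and hence $\mu$ and $A_\mu$. The weights are then bounded below on a fixed ball of empirical probability at least $1/2$, so $\mu(1)$ is bounded below. Thus all admissible sample roots $\mu$ lie in a fixed compact set on which $\Sigma_\mu\in\mathcal S$.

On this set, by uniqueness and compactness, $\|H[w\pi]-\mu\|$ is bounded away from zero when $\|\mu-\mu(H)\|\ge r_0$, uniformly in $H\in\bar{\mathcal H}$. The uniform law of large numbers in the proof of Lemma 9 holds on this compact set as well. With probability tending to one uniformly, every admissible sample root $\mu$ is therefore within $r_0$ of $\mu(H)$, where it is unique by Lemma 9. Convexity gives uniqueness of $(\theta,s)$. Hence the estimator is the root of Lemma 9, and (2.3), (2.4) and U.1 follow. ∎
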